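\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PSN}{\mathit{PSN}}
\newcommand{\LMN}{\mathit{LMN}}
\newcommand{\TSN}{\mathit{TSN}}
\newcommand{\RSN}{\mathit{RSN}}
\newcommand{\ASN}{\mathit{ASN}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}

\title{A Note on the Exact Stability of Community Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a given change of edges can move the community tree of a network.
The answer is a quantity that we call the percolation star number (PSN).
It bounds both the bottleneck distance and the interleaving distance between the old and new trees, and for every change of edges some surrounding network attains the bound.
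The PSN is never larger than the total star number of Chen, Chen, Guo and Banerjee, and it can stay bounded while that number grows linearly with the network.
Computing it is PSPACE-hard, but it is within a factor of two of the largest matching of changed edges inside a single clique.
\end{abstract}

\section{Introduction}

The clique percolation method (CPM \cite{palla}) groups the $k$-cliques of a network into overlapping communities.
Chen, Chen, Guo and Banerjee \cite{chen} arranged the communities of all orders $k$ into a community tree.
Their main theorem bounds the bottleneck distance between the trees of two networks by the total star number ($\TSN$): the number of vertices needed to cover the removed edges, plus the number needed to cover the added edges.
This bound was later used to decide when the tree of a dynamic network should be updated \cite{guo}, and to our knowledge it has not been improved.
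Its weakness is that changes in unrelated parts of a network add up.
On the six data sets of \cite{guo}, the reported averages of its approximation range from $31$ to $2981$.

In this paper, we replace the $\TSN$ by the percolation star number ($\PSN$), which covers the changed edges one clique at a time and lets the cover move as the clique percolates.
We prove that the $\PSN$ bounds the bottleneck distance, and also the stronger interleaving distance.
We then prove that it is the exact worst case for \emph{every} change of edges.
So no bound that depends only on the subgraphs induced by the affected vertices can be smaller, on any input.
Two explicit bounds follow.
The sum in the $\TSN$ can be replaced by a maximum, and the distance is at most twice the largest number of disjoint changed edges in one clique, however many cliques are affected.

Several of our tools come from earlier work.
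The interleaving distance between trees is due to Morozov, Beketayev and Weber \cite{morozov}.
The idea that deleting a few points only shifts a filtration indexed by simplex size is familiar from the robustness of subdivision filtrations \cite{blumberg}.
Moving a clique or a vertex cover one vertex at a time is studied as reconfiguration \cite{ito,deberg}, and maintaining a vertex cover through a maximal matching is a standard device in dynamic algorithms \cite{ivkovic}.
A different persistence theory for clique communities fixes $k$ and filters by edge weights \cite{rieck,bergomi}.
Its stability results concern changes of the weights and do not apply here.

\section{Background}

\subsection{Clique community and clique percolation method}

All graphs are finite and simple and have at least one vertex.
We regard a clique as a set of vertices, possibly empty.
For an integer $k$, a {\bf $k$-chain} is a sequence of cliques, each with at least $k$ vertices, in which consecutive cliques share at least $k-1$ vertices.
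Being joined by a $k$-chain is an equivalence relation on the cliques with at least $k$ vertices.
Its classes are the {\bf $k$-communities}, and $k$ is their {\bf order}.
We write $[K]_k$ for the class of $K$ and $\mathbb{C}_k(G)$ for the set of classes.

For $k\geq1$, a $k$-chain whose members have exactly $k$ vertices is a {\bf $k$-clique path}.
Any two $k$-subsets of a clique are joined by such a path, and hence so are any two $k$-cliques in the same community.
Thus, for $k\geq2$, our communities are those of the CPM, each recorded by its cliques rather than by their union.
For each $k\leq1$ there is exactly one $k$-community.

\subsection{Community trees}

A $k$-chain is also a $(k-1)$-chain, so there is a {\bf parent map}
$$
\pi:\mathbb{C}_k(G)\to\mathbb{C}_{k-1}(G),\qquad \pi([K]_k)=[K]_{k-1}.
$$
The communities of order $k\geq1$, linked by this map, form the {\bf community tree} $T(G)$ of \cite{chen}.
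Its root is the $1$-community.
The orders $k\leq0$ only attach a ray below the root, which spares us some case distinctions.

\section{Stability of community trees}

\subsection{Persistent diagram and tree metrics}

We use the persistent diagram defined in \cite{chen}.
Each leaf of $T(G)$ starts a {\bf component}, which follows the parent map and whose {\bf birth time} $b$ is the order of the leaf.
When components meet at a node, one with the highest birth time survives, and the order of that node is the {\bf death time} $d$ of the others.
The last survivor is given death time $1$.
The {\bf persistent diagram} is the multiset of the points $(d,b)$, together with the diagonal.
The {\bf bottleneck distance} \cite{cohen} is
$$
d_B(T(G),T(G'))=\inf_\gamma\sup_x\|x-\gamma(x)\|_\infty,
$$
where $\gamma$ ranges over the bijections between the two diagrams.

A diagram forgets which component merges into which.
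The following integer version of the distance in \cite{morozov} keeps this information.
An {\bf $s$-interleaving} consists of maps
$$
\phi:\mathbb{C}_k(G)\to\mathbb{C}_{k-s}(G'),\qquad
\psi:\mathbb{C}_k(G')\to\mathbb{C}_{k-s}(G)\qquad(k\in\mathbb{Z})
$$
that commute with $\pi$ and satisfy $\psi\phi=\pi^{2s}$ and $\phi\psi=\pi^{2s}$.
The {\bf interleaving distance} $d_I(T(G),T(G'))$ is the least integer $s\geq0$ for which an $s$-interleaving exists.

\subsection{Stability theory}

Isolated vertices do not affect a community tree, so we assume that $G$ and $G'$ have the same vertex set $V$.
The edges in $E(G)\setminus E(G')$ are {\bf removed}, and those in $E(G')\setminus E(G)$ are {\bf added}.
As in \cite{chen}, $\RSN$ and $\ASN$ denote the least number of vertices meeting all removed edges and all added edges, respectively, and $\TSN=\RSN+\ASN$.
The bound to be improved is \cite[Theorem~2]{chen}:
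\begin{equation}
d_B(T(G),T(G'))\leq\RSN+\ASN.
\label{eq:old}
\end{equation}

We first describe the motion of a clique one vertex at a time.
A {\bf near-clique} of $G$ is a set $U\subseteq V$ containing at most one pair that is non-adjacent in $G$.
The union of two consecutive members of a $k$-clique path is an example.
Let $w(U)$ be the size of the largest clique of $G$ in $U$, which is $|U|$ or $|U|-1$.
A {\bf walk} in $G$ is a sequence $U_0,\dots,U_m$ of near-cliques, each obtained from the previous one by adding one vertex, deleting one vertex, or doing nothing.
In particular, consecutive terms are nested.

An {\bf $s$-remnant} of $U$ is a clique $Q\subseteq U$ of $G'$ with $|Q|\geq w(U)-s$.
When $U$ is a clique of $G$, this says that $U\setminus Q$ consists of at most $s$ vertices whose stars cover the removed edges inside $U$.

\begin{definition}
An \textbf{$s$-crossing} of a walk $U_0,\dots,U_m$ is a sequence $(i_0,Q_0),\dots,(i_\ell,Q_\ell)$ with $i_0=0$, $i_\ell=m$ and $|i_{a+1}-i_a|\leq1$, in which $Q_a$ is an $s$-remnant of $U_{i_a}$ and
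\begin{equation}
|Q_a\cap Q_{a+1}|\geq w(U_{i_a}\cap U_{i_{a+1}})-s-1\qquad(0\leq a<\ell).
\label{eq:step}
\end{equation}
Let $\sigma(G\to G')$ be the least integer $s\geq0$ such that every walk in $G$ has an $s$-crossing.
The \textbf{percolation star number} is
$$
\PSN(G,G')=\max\{\sigma(G\to G'),\,\sigma(G'\to G)\}.
$$
Let $\mu(G\to G')$ be the largest number of pairwise disjoint removed edges inside one clique of $G$.
The \textbf{local matching number} is $\LMN(G,G')=\max\{\mu(G\to G'),\,\mu(G'\to G)\}$.
\end{definition}

Informally, $s$ stars must keep the removed edges of a moving clique covered, and \eqref{eq:step} makes them relocate one at a time.
A crossing may move backwards along the walk, and every $s$-crossing is an $(s+1)$-crossing.

A {\bf common extension} of $(G,G')$ is a pair $(H,H')$ obtained by adding to both graphs the same new vertices and the same new edges, each new edge having at least one new endpoint.
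It describes the same change taking place inside a larger network.

\begin{theorem}
Let $G$ and $G'$ be any two graphs on $V$.
\begin{enumerate}
\item[(a)] Their community trees satisfy
$$
d_B(T(G),T(G'))\leq d_I(T(G),T(G'))\leq\PSN(G,G').
$$
\item[(b)] Every common extension $(H,H')$ has $\PSN(H,H')=\PSN(G,G')$.
\item[(c)] Some common extension $(H,H')$ has $d_B(T(H),T(H'))=\PSN(G,G')$.
\end{enumerate}
\label{thm:main}
\end{theorem}

The proof is given in Appendix~\ref{app}.
Together, the three parts say that
$$
\PSN(G,G')=\max_{(H,H')}d_B(T(H),T(H'))=\max_{(H,H')}d_I(T(H),T(H')),
$$
with the maxima taken over all common extensions.
By (b), the $\PSN$ depends only on the subgraphs of $G$ and $G'$ induced by the endpoints of the changed edges.
By (c), every other valid bound with this property, the $\TSN$ included, is at least the $\PSN$ on every pair of graphs.

The next theorem turns (a) into explicit bounds, and also shows that the $\PSN$ is finite.

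\begin{theorem}
We have $\mu(G\to G')\leq\sigma(G\to G')\leq\min\{2\mu(G\to G'),\RSN\}$.
Consequently,
$$
\LMN\leq\PSN\leq\min\big\{2\,\LMN,\ \max\{\RSN,\ASN\}\big\}.
$$
\label{thm:compare}
\end{theorem}

For this and later proofs, fix a linear order on the vertices.
The {\bf core} of a near-clique $U$ is $U$ itself if $U$ is a clique, and otherwise $U$ without the later vertex of its non-adjacent pair.
It is a clique with $w(U)$ vertices.
Let $U\subseteq U'$ be neighboring terms of a walk, with cores $K$ and $L$.
Either the two terms have the same non-adjacent pairs and $L=K\cup(U'\setminus U)$, or else $K=U$ and $L$ is $U'$ minus one vertex, so that $w(U)=w(U')$.
In both cases
\begin{equation}
|K\setminus L|\leq1,\qquad|L\setminus K|\leq1,\qquad|K\cap L|\geq w(U)-1.
\label{eq:core}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Write $\sigma=\sigma(G\to G')$ and $\mu=\mu(G\to G')$.
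A single clique of $G$ is a walk, and a remnant omits an endpoint of every removed edge inside it.
Hence $\mu\leq\sigma$.

Now take a walk with cores $K_0,\dots,K_m$.
Suppose that $C_i\subseteq K_i$ meets every removed edge inside $K_i$, and that for all $i$
\begin{equation}
|C_i|\leq s,\qquad|D_i|\leq s,\qquad\text{where }D_i=(C_i\cup C_{i+1})\cap K_i\cap K_{i+1}.
\label{eq:cover}
\end{equation}
Then the pairs $(i,K_i\setminus C_i)$ form an $s$-crossing, by \eqref{eq:core}.
Taking $C_i=V_0\cap K_i$, where $V_0$ is a smallest set meeting all removed edges, gives $\sigma\leq\RSN$.

For the last bound, let $M_0$ be a maximal matching of the removed edges inside $K_0$.
Obtain $M_{i+1}$ by keeping the edges of $M_i$ that lie inside $K_{i+1}$ and extending them to a maximal matching of the removed edges inside $K_{i+1}$.
Let $C_i$ be the set of endpoints of $M_i$.
By maximality it meets every removed edge inside $K_i$, and $|C_i|\leq2\mu$.

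If no edge is lost from $M_i$ to $M_{i+1}$, then $D_i\subseteq C_{i+1}$.
Otherwise, by \eqref{eq:core}, exactly one edge $uv$ is lost, with $u\notin K_{i+1}$, and
$$
D_i\subseteq(C_{i+1}\cap K_i)\cup\{v\}.
$$
If $v\in C_{i+1}$ or $C_{i+1}\not\subseteq K_i$, this gives $|D_i|\leq|C_{i+1}|$.
In the remaining case, $M_{i+1}\cup\{uv\}$ is a matching of removed edges inside $K_i$, so $|D_i|\leq2(\mu-1)+1$.
Thus \eqref{eq:cover} holds with $s=2\mu$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:compare} imply \eqref{eq:old}.\footnote{Our proofs do not use \eqref{eq:old}. They also avoid the monotonicity step, inequality (2) in the appendix of \cite{chen}, which can fail. In the path $a,b,v,c$, deleting the edge $bv$ moves the diagram by $1/2$, while deleting the vertex $v$ does not move it.}
Both constants in $\LMN\leq\PSN\leq2\,\LMN$ are sharp.
Indeed, $\PSN=\RSN$ when $G$ is complete, because $V$ is then a walk by itself.
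Removing a perfect matching from the complete graph on $2r$ vertices gives $\PSN=\LMN=r$.
Removing all edges from the complete graph on $2r+1$ vertices gives $\PSN=2\,\LMN=2r$.

The $\PSN$ also has a simple description when the change cuts the network in two.

\begin{lemma}
Let $V$ be partitioned into $A$ and $B$, and let $G'$ be $G$ without its edges between $A$ and $B$.
For $s\geq0$, we have $\PSN(G,G')>s$ if and only if some $(s+2)$-community of $G$ contains both a clique with more than $s$ vertices in $A$ and a clique with more than $s$ vertices in $B$.
\label{lem:cut}
\end{lemma}

\begin{proof}
No edge is added, so $\PSN=\sigma(G\to G')$ by Theorem~\ref{thm:compare}.
Suppose that $K$ and $L$ are two such cliques.
Shrink $K$ to $s+2$ vertices, follow an $(s+2)$-clique path through the unions of its consecutive members, and grow to $L$.
This is a walk with $w\geq s+2$ throughout.
In an $s$-crossing, consecutive remnants would intersect by \eqref{eq:step}, so all of them would lie on one side of the cut.
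But the first remnant meets $A$ and the last meets $B$, so no $s$-crossing exists.

Conversely, suppose that there is no such community, and take a walk $U_0,\dots,U_m$ with cores $K_i$.
On a maximal run of terms with $w\geq s+2$, the cores form an $(s+2)$-chain by \eqref{eq:core}.
So they all have at most $s$ vertices in $B$, or they all have at most $s$ vertices in $A$.
On this run, take $Q_i=K_i\cap A$ in the first case and $Q_i=K_i\cap B$ otherwise.
These are $s$-remnants, and \eqref{eq:core} gives \eqref{eq:step}.
For a term with $w\leq s+1$, let $Q_i$ be a single vertex of $U_i$, or empty if $U_i$ is empty.
Condition \eqref{eq:step} is vacuous for steps involving such a term, so the pairs $(i,Q_i)$ form an $s$-crossing.
\end{proof}

One might hope for a formula for the $\PSN$ that, like the $\TSN$, only optimizes over a few sets of vertices.
The following theorem rules this out unless PSPACE equals the polynomial hierarchy.

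\begin{theorem}
Given $G$, $G'$ and $s$, it is PSPACE-hard to decide whether $\PSN(G,G')>s$, even when no edge is added.
\label{thm:hard}
\end{theorem}

\begin{proof}
It is PSPACE-complete to decide whether two $k$-cliques $S_1,S_2$ of a graph $F$ are joined by a $k$-clique path, with $k$ part of the input.
This is clique reconfiguration under token jumping \cite[Proposition~1]{ito}.
Add $|V(F)|+3$ vertices adjacent to everything, put them in both $S_1$ and $S_2$, and increase $k$ accordingly.
The answer is unchanged, since these vertices can be added to or deleted from every member of a chain.
Now every clique of $F$ has at most $s=2k-3$ vertices.

To form $G$, replace each vertex $x$ of $F$ by two adjacent copies $a_x,b_x$, and join all copies of adjacent vertices.
Let $\hat X$ denote the set of copies of the vertices in $X$.
Add a new $k$-clique $A^*$ completely joined to $\hat S_1$, and a new $k$-clique $B^*$ completely joined to $\hat S_2$.
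Let $A$ consist of $A^*$ and all $a_x$, let $B$ be the remaining vertices, and define $G'$ as in Lemma~\ref{lem:cut}.

A clique with more than $s$ vertices in $A$ meets $A^*$.
It therefore lies in the clique $A^*\cup\hat S_1$, which itself has $2k>s$ vertices in $A$.
The same holds for $B$ and $B^*\cup\hat S_2$.
By Lemma~\ref{lem:cut}, $\PSN>s$ if and only if these two cliques are joined by a $(2k-1)$-chain.

Doubling a $k$-chain from $S_1$ to $S_2$ and appending the two end cliques gives such a chain.
Conversely, given such a chain, replace each member by $S_1$ if it meets $A^*$, by $S_2$ if it meets $B^*$, and by its projection to $F$ otherwise.
Each resulting clique has at least $k$ vertices.
If two consecutive members share a vertex of $A^*\cup B^*$, their replacements coincide.
Otherwise they share at least $2k-2$ copies, so their replacements share at least $k-1$ vertices.
We obtain a $k$-chain from $S_1$ to $S_2$.
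\end{proof}

The factor-two approximation $2\,\LMN$ is much easier to evaluate.
For fixed $r$, one can test $\LMN\leq r$ in polynomial time by inspecting all sets of $r+1$ changed edges.
If both graphs have degeneracy at most $\delta$, then each has at most $2^\delta|V|$ nonempty cliques, which can be listed from a degeneracy ordering.
One maximum matching computation \cite{edmonds} in each clique then gives the $\LMN$, in linear total time for fixed $\delta$.

\section{Examples}

Our first example shows why the covers of different cliques have to be coordinated.
For $r\geq1$, let $G$ have vertices $1,\dots,4r+2$, with $i$ and $j$ adjacent when $0<|i-j|\leq2r$.
Remove all edges between $A=\{1,\dots,2r+1\}$ and its complement $B$.
A clique has at most $2r+1$ vertices, so its smaller side covers its removed edges with at most $r$ vertices.
In particular, $\LMN\leq r$.
However, $A$ and $B$ are cliques in the same $(2r+1)$-community.
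Lemma~\ref{lem:cut} with $s=2r-1$ and Theorem~\ref{thm:compare} give $\PSN=2r$.
So in a suitable surrounding network this change moves the diagram by $2r$, although no clique loses more than $r$ vertices.

Our second example concerns stochastic updates, a question raised in \cite{chen}.
Let $G$ be any graph with $n$ vertices and maximum degree at most $\Delta$, where $\Delta\geq1$.
Independently remove each edge with probability $p$ and add each non-edge with probability $c/n$, where $c>0$ is fixed.
There are at most $n\Delta^{2r-1}$ ordered $2r$-cliques in $G$, so
$$
\mathbb{P}\big(\mu(G\to G')\geq r\big)\leq n\Delta^{2r-1}p^r.
$$
If $\mu(G'\to G)\geq2$, then some $4$-clique of $G'$ contains two disjoint added edges.
There are $O(n^j\Delta^{4-j})$ sets of four vertices that induce $j$ connected components in $G$.
For $j=1,2,3,4$, such a set needs at least $2,3,5,6$ added edges, respectively.
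Hence this event has probability $O(\Delta^3/n)$.
By Theorems~\ref{thm:main} and~\ref{thm:compare}, for every $r\geq2$,
$$
\mathbb{P}\big(d_I(T(G),T(G'))>2r-2\big)\leq n\Delta^{2r-1}p^r+O(\Delta^3/n).
$$
For instance, take $\Delta=n^{1/10}$, $p=n^{-1/2}$ and $r=4$.
Then $d_B\leq d_I\leq6$ with probability tending to one, although the trees may have height of order $n^{1/10}$.
In contrast, the $\TSN$ is of order $n$ with probability tending to one.
Indeed, a random graph with edge probability $c/n$ has linearly many isolated edges, and on average only $O(\Delta)$ of its edges lie in $G$.

\section{Discussion and Future Work}

We have identified the largest possible effect of a change of edges on a community tree.
It equals the $\PSN$ for both the bottleneck and the interleaving distance, and up to a factor of two it is decided inside a single clique.
This is a worst case over surrounding networks, and the distance in a particular network may be smaller.
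Several questions remain.

\begin{itemize}
\item {\bf Exact computation of the $\PSN$.}
Theorem~\ref{thm:hard} uses large cliques and a large $s$.
We do not know the complexity when either is bounded, or whether the general problem lies in PSPACE.

\item {\bf Small surrounding networks.}
The extension in Theorem~\ref{thm:main}(c) grows with the length of a walk that cannot be crossed.
It would be useful to know the worst case when the number of new vertices is limited.

\item {\bf Stronger stochastic updates.}
Our probability estimate needs $p$ to be below about $\Delta^{-2}$.
For larger $p$, the typical distance should depend on how the cliques of the network overlap.
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app}

We need two lemmas.
The first is known for merge trees \cite{morozov}, and we check it for the present conventions.

\begin{lemma}
We have $d_B(T(G),T(G'))\leq d_I(T(G),T(G'))$.
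\label{lem:alg}
\end{lemma}

\begin{proof}
For $x\in\mathbb{R}$, take the vector space with basis $\mathbb{C}_{\lceil x\rceil}(G)$.
As $x$ decreases, the maps induced by $\pi$ make these spaces a persistence module.
Let $c_i(k)$ be the community of order $k\leq b_i$ on component $i$.
If $i$ dies at a node where $j$ survives, assign to $i$ the vectors $c_i(k)-c_j(k)$ for $d_i<k\leq b_i$.
Assign to the last survivor the vectors $c_i(k)$ for all $k\leq b_i$.
At each order these vectors form a basis, because $j$ outlives $i$ and the change of basis is therefore triangular.
The map $\pi$ sends each vector to the next one of the same component, or to zero at its death time.
So the barcode consists of the intervals $(d_i,b_i]$, except that the last survivor gives $(-\infty,b_i]$.

An $s$-interleaving of trees induces an $s$-interleaving of these modules.
The algebraic stability theorem (\cite{chazal}; see \cite[Theorem~3.5]{bauer}) states that the barcodes of $s$-interleaved, pointwise finite-dimensional modules have a partial matching in which endpoints move by at most $s$ and unmatched intervals have length at most $2s$.
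The two infinite intervals must be matched to each other, so replacing $-\infty$ by $1$ in both does not increase the cost.
Sending the unmatched points to the diagonal gives $d_B\leq s$.
\end{proof}

\begin{lemma}
For $0\leq i\leq j\leq m$, every $s$-crossing of $U_0,\dots,U_m$ has a contiguous piece that is an $s$-crossing of $U_i,\dots,U_j$.
\label{lem:piece}
\end{lemma}

\begin{proof}
End the piece at the first visit to index $j$, and start it at the last visit to index $i$ up to that moment.
Indices change by at most one in each step, so the piece stays in $[i,j]$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}

\medskip\noindent{\bf Part I: The upper bound.}
Let $s=\PSN(G,G')$.
The plan is to tour the whole tree with one walk, so that one crossing makes consistent choices at all orders.
For each community $\cC$ of $G$ of order $k\geq1$, we build a walk $\cW(\cC)$ such that:
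\begin{enumerate}
\item[(i)] it starts and ends at the same $k$-clique of $\cC$, and every $k$-clique of $\cC$ is a term;
\item[(ii)] every term has $w\geq k$;
\item[(iii)] for every child $\cD$ of $\cC$, it contains $\cW(\cD)$ as a contiguous piece.
\end{enumerate}
We work from the leaves to the root.
Take a closed $k$-clique path through all $k$-cliques of $\cC$, and insert between consecutive members their union.
For each child $\cD$, the walk $\cW(\cD)$ starts and ends at a $(k+1)$-clique $L$.
Choose a $k$-subset $K$ of $L$.
It belongs to $\cC$, and we replace one occurrence of $K$ by $K,\cW(\cD),K$.
Later insertions do not break this piece, since all its terms have $w\geq k+1$.

Choose an $s$-crossing of the walk of the root.
Going from the root to the leaves and using Lemma~\ref{lem:piece}, choose for each child $\cD$ of each $\cC$ a crossing of $\cW(\cD)$ that is a piece of the crossing chosen for $\cW(\cC)$.

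Let $\cC$ have order $k\geq1$.
The intersection of two neighboring terms of a walk is one of those terms.
So, by (ii) and \eqref{eq:step}, the remnants in the crossing of $\cW(\cC)$ form a $(k-s)$-chain in $G'$.
Define $\phi(\cC)$ to be their $(k-s)$-community.
For $k\leq0$ there is only one possible map.
The remnants used for a child are among those used for its parent, so $\phi$ commutes with $\pi$.
A crossing visits every index, so (i) also gives, for $k\geq1$:
\begin{equation}
\text{every $k$-clique in $\cC$ contains a clique that belongs to $\phi(\cC)$.}
\label{eq:shadow}
\end{equation}

Define $\psi$ in the same way, with $G$ and $G'$ exchanged.
If $k-2s\leq1$, then $\psi\phi(\cC)=\pi^{2s}(\cC)$ because there is only one community of that order.
Otherwise, take a $k$-clique $K\in\cC$.
By \eqref{eq:shadow} it contains a $(k-s)$-clique $Q\in\phi(\cC)$, which in turn contains a clique $R\in\psi\phi(\cC)$.
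Since $R\subseteq K$,
$$
\psi\phi(\cC)=[R]_{k-2s}=[K]_{k-2s}=\pi^{2s}(\cC).
$$
By symmetry $\phi\psi=\pi^{2s}$.
Thus $d_I\leq s$, and Lemma~\ref{lem:alg} completes the proof of (a).

\medskip\noindent{\bf Part II: Invariance under extension.}
Let $(H,H')$ be a common extension and let $s=\sigma(G\to G')$.
A walk in $G$ is also a walk in $H$, with the same crossings.
Hence $\sigma(H\to H')\geq s$.

Conversely, let $W_0,\dots,W_m$ be a walk in $H$.
The sets $U_i=W_i\cap V$ form a walk in $G$.
Order the new vertices after those of $V$, and let $Z_i$ be the set of new vertices in the core of $W_i$.
Then
$$
w(W_i)=w(U_i)+|Z_i|,
$$
and each vertex of $Z_i$ is adjacent, in both $H$ and $H'$, to all other vertices of $U_i\cup Z_i$.
Take an $s$-crossing of $U_0,\dots,U_m$ and replace each pair $(i,Q)$ by $(i,Q\cup Z_i)$.
The set $Q\cup Z_i$ is an $s$-remnant of $W_i$.

Consider two neighboring pairs $(i,Q)$ and $(j,Q')$ of the original crossing, named so that $W_i\subseteq W_j$.
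If $Z_i\subseteq Z_j$, both sides of \eqref{eq:step} increase by $|Z_i|$, so it still holds.

Otherwise, $W_i$ is a clique and the non-adjacent pair of $W_j$ contains a new vertex.
Then $|Z_i\setminus Z_j|=1$, and $U_i\subseteq U_j$ are both cliques of $G$.
Since $|U_i\setminus Q'|\leq|U_j\setminus Q'|\leq s$, the set $Q''=Q'\cap U_i$ is an $s$-remnant of $U_i$.
Insert $(i,Q''\cup Z_i)$ between the two pairs.
Its clique shares $|Q\cap Q'|+|Z_i|$ vertices with $Q\cup Z_i$, and $|Q''|+|Z_i|-1$ vertices with $Q'\cup Z_j$.
Both numbers are at least $w(W_i)-s-1$, as \eqref{eq:step} requires.

Thus $\sigma(H\to H')=s$.
Exchanging the roles of the two graphs proves (b).

\medskip\noindent{\bf Part III: Construction of a worst surrounding network.}
Let $s=\PSN(G,G')$.
If $s=0$, then (c) follows from (a).
So assume, by symmetry, that $s=\sigma(G\to G')\geq1$, and take a walk $U_0,\dots,U_m$ in $G$ with no $(s-1)$-crossing.
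By Lemma~\ref{lem:piece}, prolonging the walk preserves this property.
Subsets of near-cliques are near-cliques, so we may assume that $U_0=U_m=\emptyset$.
We will join two large cliques by a corridor that follows this walk.
Put
$$
k=|V|+s+1,\qquad N=k+2s+1,\qquad n=2k(m+1)-1.
$$

Divide the times $t=0,\dots,n$ into $m+1$ consecutive {\bf phases} of $2k$ times each, so that $t$ lies in phase $i(t)=\lfloor t/(2k)\rfloor$.
We maintain a queue $Z_t$ of new vertices with
$$
|Z_t|=k-w(U_{i(t)}),
$$
a number between $1$ and $k$.
Start with $k$ new vertices.
At each step within a phase, delete the oldest vertex and append a fresh one.
At a step between phases, $w$ changes by at most one, and we delete the oldest vertex, append a fresh one, or do nothing, as the required size dictates.
Once all $Z_t$ are defined, enlarge $Z_0$ and $Z_n$ to size $N$, using fresh vertices that belong to no other $Z_t$.

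Let $P_t=U_{i(t)}\cup Z_t$.
Form $H$ from $G$, and $H'$ from $G'$, by joining every vertex of $Z_t$ to all other vertices of $P_t$, for every $t$.
This is a common extension.

The {\bf lifetime} $\{t:z\in Z_t\}$ of a new vertex $z$ is an interval.
It contains at most $k-1$ steps within phases, because each such step moves $z$ one place toward the front of a queue of length at most $k$.
A whole phase contains $2k-1$ such steps.
Hence:
\begin{itemize}
\item[$(*)$] A union of lifetimes with a common point contains no whole phase, and so meets only one phase or two consecutive phases.
\end{itemize}
In particular, $P_0=Z_0$ and $P_n=Z_n$ are disjoint.

We claim that \emph{every clique $X$ of $H$ or $H'$ that contains a new vertex lies in some $P_t$}.
The lifetimes of the new vertices of $X$ are pairwise intersecting intervals, so they have a nonempty intersection $J$.
By $(*)$, they lie within one phase or two consecutive phases.
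Call the corresponding terms of the walk $U\subseteq U'$, with $U=U'$ if there is one phase.
Then $X\cap V\subseteq U'$.
If $X\cap V\subseteq U$, any $t\in J$ will do.
Otherwise $X$ contains the vertex of $U'\setminus U$, so each of these lifetimes meets the phase of $U'$.
That phase is an interval too, so it contains some $t\in J$, and then $X\subseteq P_t$.
This proves the claim.

\medskip\noindent{\bf Part IV: The lower bound.}
We have $|V|<k$, and $|P_t|\leq k+1$ for $0<t<n$.
By the claim, every clique of $H$ or $H'$ with more than $k+1$ vertices lies in one of the disjoint $N$-cliques $P_0$ and $P_n$.
So the diagram of $H$ consists of $(1,N)$, a point $(d,N)$ with $d\leq k+1$, points with birth time at most $k+1$, and the diagonal.
Here $d$ is the largest order at which $P_0$ and $P_n$ lie in one community.
The diagram of $H'$ has the same form, with some $d'$ in place of $d$.

First, $d\geq k$.
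Let $K_i$ be the core of $U_i$.
The sets $K_{i(t)}\cup Z_t$ are cliques of $H$ with at least $k$ vertices, and they lead from $P_0$ to $P_n$.
Within a phase, consecutive ones share $k-1$ vertices.
Between phases with the same $w$, the queue is unchanged, and they share at least $k-1$ vertices by \eqref{eq:core}.
Between phases with different $w$, the core gains one vertex and the queue loses one, or the reverse, so again they share $k-1$ vertices.
Thus they form a $k$-chain.

Second, $d'\leq k-s$.
Otherwise $H'$ has a $(k-s+1)$-chain $P_0=X_0,\dots,X_\ell=P_n$.
Consecutive members share at least $k-s>|V|$ vertices, and so they share a new vertex.
By the claim, choose times $t_a$ with $X_a\subseteq P_{t_a}$, where $t_0=0$ and $t_\ell=n$.
Put $i_a=i(t_a)$ and $Q_a=X_a\cap V$.
Then $Q_a$ is a clique of $G'$ inside $U_{i_a}$, and $|i_{a+1}-i_a|\leq1$ by $(*)$.
For every $r\geq0$ and every $Y\subseteq P_t$,
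$$
|Y|\geq k-r\quad\Longrightarrow\quad|Y\cap V|\geq w(U_{i(t)})-r.
$$
For $0<t<n$ this follows from the size of $Z_t$, and for $t\in\{0,n\}$ it holds because $w(\emptyset)=0$.
Taking $Y=X_a$ and $r=s-1$ shows that $Q_a$ is an $(s-1)$-remnant of $U_{i_a}$.
Taking $Y=X_a\cap X_{a+1}$ and $r=s$ gives \eqref{eq:step} with $s-1$ in place of $s$.
So the pairs $(i_a,Q_a)$ form an $(s-1)$-crossing, contrary to the choice of the walk.

Finally, consider the point $(d,N)$ of the diagram of $H$, where $k\leq d\leq k+1$.
Its distance to $(d',N)$ and to $(1,N)$ is at least $s$.
Its distance to any point with birth time at most $k+1$ is at least $2s$, and its distance to the diagonal is $(N-d)/2\geq s$.
Hence $d_B(T(H),T(H'))\geq s$.
Parts I and II give the reverse inequality, which proves (c).
\hfill$\Box$

\begin{thebibliography}{14}

\bibitem{bauer}
U.~Bauer and M.~Lesnick.
Induced matchings and the algebraic stability of persistence barcodes.
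\emph{Journal of Computational Geometry}, 6(2):162--191, 2015. arXiv:1311.3681.

\bibitem{deberg}
M.~de Berg, B.~M.~P. Jansen, and D.~Mukherjee.
Independent set reconfiguration thresholds of hereditary graph classes.
arXiv:1610.03766, 2016.

\bibitem{bergomi}
M.~G. Bergomi, M.~Ferri, P.~Vertechi, and L.~Zuffi.
Beyond topological persistence: starting from networks.
arXiv:1901.08051, 2019.

\bibitem{blumberg}
A.~J. Blumberg and M.~Lesnick.
Stability of 2-parameter persistent homology.
\emph{Foundations of Computational Mathematics}, 24, 2024.

\bibitem{chazal}
F.~Chazal, D.~Cohen-Steiner, M.~Glisse, L.~J. Guibas, and S.~Y. Oudot.
Proximity of persistence modules and their diagrams.
In \emph{Symposium on Computational Geometry}, pages 237--246, 2009.

\bibitem{chen}
R.~Chen, Y.-C. Chen, W.~Guo, and A.~G. Banerjee.
A note on community trees in networks.
arXiv:1710.03924, 2017.

\bibitem{cohen}
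D.~Cohen-Steiner, H.~Edelsbrunner, and J.~Harer.
Stability of persistence diagrams.
\emph{Discrete \& Computational Geometry}, 37(1):103--120, 2007.

\bibitem{edmonds}
J.~Edmonds.
Paths, trees, and flowers.
\emph{Canadian Journal of Mathematics}, 17:449--467, 1965.

\bibitem{guo}
W.~Guo, R.~Chen, Y.-C. Chen, and A.~G. Banerjee.
Efficient community detection in large-scale dynamic networks using topological data analysis.
arXiv:2204.03191, 2022.

\bibitem{ito}
T.~Ito, H.~Ono, and Y.~Otachi.
Reconfiguration of cliques in a graph.
In \emph{Theory and Applications of Models of Computation}, 2015. arXiv:1412.3976.

\bibitem{ivkovic}
Z.~Ivkovi\'c and E.~L. Lloyd.
Fully dynamic maintenance of vertex cover.
In \emph{Graph-Theoretic Concepts in Computer Science (WG 1993)}, LNCS 790, 1994.

\bibitem{morozov}
D.~Morozov, K.~Beketayev, and G.~H. Weber.
Interleaving distance between merge trees.
Presented at \emph{TopoInVis}, 2013.

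\bibitem{palla}
G.~Palla, I.~Der\'enyi, I.~Farkas, and T.~Vicsek.
Uncovering the overlapping community structure of complex networks in nature and society.
\emph{Nature}, 435:814--818, 2005.

\bibitem{rieck}
B.~Rieck, U.~Fugacci, J.~Lukasczyk, and H.~Leitte.
Clique community persistence: a topological visual analysis approach for complex networks.
\emph{IEEE Transactions on Visualization and Computer Graphics}, 24(1):822--831, 2018.

\end{thebibliography}

\end{document}
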